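# Reward as Noise: Designing Beyond the Data with Imperfect Diffusion Models under Gaussian Reward Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline design with a pre-trained diffusion model has two aims: to beat the best design in the data, and to stay valid. The guarantee for conservative fine-tuning obtains validity by assuming that the model is exact. We drop this assumption for rewards drawn from a Gaussian prior. All our guarantees are averages over that prior.

Our algorithm, RANCH, uses the reward vector as the noise in a noise-and-denoise step, recovers the unused noise, and repeats at finer scales. With exact denoising, its output averaged over rewards has exactly the pre-trained law, so the model's errors are not amplified. For every design distribution and bounded feature map, logarithmically many denoising draws earn $1/6$ of the best reward compatible with this property, up to an arbitrarily small additive error. A variant achieves a universal constant factor at every permitted level of amplification.

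For linear features, each draw is a run of the pre-trained reverse process, which needs to be accurate only on its training distribution. Under this assumption, no algorithm with polynomially many calls can bring the factor arbitrarily close to $1$. As an application, take DNA sequences of length $L$ and entropy $\Omega(L)$, with a Gaussian process reward whose additive part carries a constant share of the label variance. Given a sufficiently accurate model, $O(L)$ labels on typical sequences yield mostly valid designs of expected reward $\Omega(L)$. The best of $N$ training sequences has expected reward $O(\sqrt{L\log N})$.

## 1 Introduction

Computational design seeks a sequence or molecule that scores higher than anything measured so far. Two resources are usually at hand: a static labeled dataset, and a diffusion model pre-trained on valid designs. Uehara et al. (2024) combine them in BRAID, which fine-tunes the pre-trained law $p_{\rm pre}$ toward

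$$\hat\pi(x)\propto p_{\rm pre}(x)\exp\big((\hat r(x)-\hat g(x))/\alpha\big).\tag{1}$$

Here $\hat r$ is a fitted reward and $\hat g$ is an uncertainty penalty. Their regret bound explains how extrapolation by $\hat r$ can improve on the data. Validity comes from an assumption: the model is exact, and its support is the valid set.

This assumption matters most where the method is meant to be used. A design far better than all the training data is very rare, and pre-training says little about rare events. Tilting toward such an event can also magnify the model's mistakes. Can an imperfect model produce valid designs far beyond its data?

We show that it can when the reward is random and independent of those mistakes. Each task may then receive exponentially rare designs, while the average over tasks remains the pre-trained law. The best way to arrange this is an optimal transport plan between rewards and designs. Our main contribution is **RANCH** (Reward-As-Noise CHain), which approximates the value of this plan using only denoising draws. For Gaussian rewards and bounded features, we prove the following.

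- **A constant factor for every distribution.** RANCH amplifies no error. Up to a small additive term, it earns $1/6$ of the optimum among such methods, also under a KL budget (Theorems 1 and 2). If errors may be amplified by a factor $A$, a variant with polynomially many draws earns $1/210$ of the corresponding optimum (Theorem 3).
- **A constant loss is necessary.** With a sampler that is accurate only in distribution, polynomially many calls cannot approach the optimum (Theorem 4).
- **An offline guarantee with a learned model.** Suppose the prior has an isotropic linear component and the labeled designs cover the pre-training law. Then RANCH needs no fine-tuning and no coverage of the distribution it generates for the task (Theorem 5). For sequences of positive entropy rate, it reaches rewards that screening would need exponentially many candidates to match (Corollary 1).

## 2 Related Works

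**Conservative fine-tuning.** Uehara et al. (2024) bound the regret of (1). Zhao et al. (2025) obtain fast rates for KL-regularized offline bandits. Both take the reference model as given and study errors in the reward. Yuan et al. (2023) analyze learned conditional diffusion models on a linear latent subspace, with a factor for distribution shift. These results concern a fixed reward. Ours average over rewards and lose a constant factor, but allow an arbitrary distribution and an imperfect model.

**Provable steering.** Moitra et al. (2026a,b) sample tilts by linear rewards and by low-dimensional convex rewards, using exact scores. They identify the effect of score errors as an open question. We address it for Gaussian linear rewards, with a target other than the tilt. General posterior sampling from a diffusion prior is cryptographically hard (Gupta et al., 2024).

**Gaussian optimal transport.** The size of our benchmark without amplification is known up to constants, as a form of Talagrand's majorizing measure theorem. Liu (2025, 2026) describes it by rate-distortion integrals, including under an information constraint. Zadik (2026) works with the area under the minimum mean-square error curve. The paper arXiv:2612.31552 compares this area with the transport value for each distribution; see also arXiv:2612.49174. The lower-bound proofs we know use an exact maximizer or an optimal transport map. We attain the value, up to a constant, with denoising draws.

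**Ingredients.** Noising and then denoising is the step of SDEdit (Meng et al., 2022) and of the proximal sampler (Lee et al., 2021); see also arXiv:2612.11776. Recovering noise from a posterior draw is the idea behind bits-back coding (Hinton and van Camp, 1993). Correlating a sample with a random key while preserving its law is the principle of distortion-free watermarking (Kuditipudi et al., 2024). Here the key is the reward.

## 3 Preliminaries

### 3.1 Offline Design with a Gaussian Reward Prior

Let $\mathcal X$ be a standard Borel design space, and let $p$ be the distribution that the pre-trained model represents. Fix a known measurable feature map $\phi:\mathcal X\to\mathbb R^d$ whose range has diameter at most $D$.

A *task* is a vector $\theta\sim N(0,I_d)$, with reward $\langle\theta,\phi(x)\rangle$. A *generator* is a Markov kernel $\theta\mapsto\pi_\theta$. With $X\sim\pi_\theta$, define its value and average law by

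$$V(\pi)=\mathbb E\langle\theta,\phi(X)\rangle,\qquad \bar\pi=\mathbb E_\theta\,\pi_\theta .$$

Ignoring the task gives value $0$.

**Example 1 (Gaussian processes).** Let $f$ be a centered Gaussian process with bounded kernel $k$. We observe labels $\mathbf y$ at fixed designs $x^{(1)},\dots,x^{(n)}$, with independent $N(0,\lambda)$ noise. Let $\mathbf K$ be the kernel matrix and $\mathbf k(x)=(k(x^{(i)},x))_i$. Put

$$\theta=(\mathbf K+\lambda I)^{-1/2}\mathbf y,\qquad \phi(x)=(\mathbf K+\lambda I)^{-1/2}\mathbf k(x).$$

Then $\theta\sim N(0,I_n)$, and $\hat r=\langle\theta,\phi\rangle$ is the posterior mean. Every offline algorithm is a generator, and its expected true reward $\mathbb Ef(X)$ equals $V(\pi)$.

**Definition 1.** A generator is *$A$-conservative* if $\bar\pi\le Ap$ as measures. Let $\mathrm{OPT}_A(p)$ be the supremum of $V$ over such generators. Let $\mathrm{OPT}_1(p;R)$ be the supremum for $A=1$ under the further constraint $\mathbb E_\theta\mathrm{KL}(\pi_\theta\|p)\le R$.

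Thus any unknown set of bad designs, fixed before the task is drawn, is hit at most $A$ times as often as under $p$. For $A=1$ we have $\bar\pi=p$. Any fixed bounded error $\psi$ in the reward then contributes exactly $\mathbb E_p\psi$, so it cannot be exploited.

### 3.2 Challenge: Amplification of Model Errors

The next proposition explains why we average over tasks, and why averaging alone does not rescue (1).

**Proposition 1.**

(a) If $\pi_\theta\le Ap$ for every $\theta$, then $V(\pi)\le D\sqrt{2\log A}$.

(b) Let $\mathcal X=\{\pm1\}^d$ with $d$ even, and let $\phi(x)=x$. Call $x$ valid if its first $d/2$ entries are $+1$. Let $p_{\rm pre}=(1-\varepsilon)\mathrm{Unif}(\text{valid})+\varepsilon\,\mathrm{Unif}(\mathcal X)$. For every $\alpha>0$, the generator (1) with $\hat r=\langle\theta,\cdot\rangle$ and $\hat g=0$ satisfies

$$\Pr(X\text{ is valid})\le\varepsilon^{-1/2}\exp(-cV^2/d),$$

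where $c>0$ is universal.

So in this example a mostly valid tilt earns $O(\sqrt{d\log(2/\varepsilon)})$. For the same $p_{\rm pre}$, Theorem 2 gives reward $\Omega(d)$ with invalid probability at most $\varepsilon$.

### 3.3 Diffusion Models

For $X\sim p$ and independent $Z\sim N(0,I_d)$, let $Y_\sigma=\phi(X)+\sigma Z$, with law $p_\sigma$. A *call* at $(y,\sigma)$ returns a draw from the denoising posterior

$$p(dx\mid y,\sigma)\propto \exp\big(-|y-\phi(x)|^2/2\sigma^2\big)\,p(dx).$$

A call at $\sigma=\infty$ returns a draw from $p$. When $\phi(x)=x$, a call runs the pre-trained reverse process from noise level $\sigma$.

Let $m_\sigma(y)=\mathbb E[\phi(X)\mid Y_\sigma=y]$, and define

$$\mathrm{mse}_p(\sigma)=\mathbb E|\phi(X)-m_\sigma(Y_\sigma)|^2,\qquad I_p(\sigma)=I(X;Y_\sigma),\qquad \Gamma_\alpha(p)=\int_\alpha^\infty\frac{\mathrm{mse}_p(\sigma)}{\sigma^2}\,d\sigma.$$

A learned model answers calls with some sampler $\hat p$. We require accuracy only on inputs like those seen in training.

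**Assumption 1 (In-distribution accuracy).** For every $\sigma\in[\alpha,\infty]$,

$$\mathbb E_{y\sim p_\sigma}\mathrm{TV}\big(\hat p(\cdot\mid y,\sigma),\,p(\cdot\mid y,\sigma)\big)\le\varepsilon .$$

Appendix B derives this condition from mean-square denoising error for sequences.

We say that an algorithm makes *$Q$ in-distribution calls* if the following holds when all calls are exact. Averaged over $\theta$, the expected number of calls in $d\sigma\,dy$ is $\nu(d\sigma)p_\sigma(dy)$, for a measure $\nu$ on $[\alpha,\infty]$ of mass at most $Q$.

**Lemma 1.** Under Assumption 1, the exact and learned runs of such an algorithm can be coupled, with the same $\theta$, so that they differ with probability at most $Q\varepsilon$.

## 4 Using the Reward as Noise

Since $\theta$ is standard Gaussian, $\phi(x_0)+\sigma\theta$ is an ordinary noisy sample when $x_0\sim p$. Denoising it gives a design with law $p$ that is correlated with $\theta$. The residual is again standard Gaussian, so it can be used again.

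> **Algorithm 1: RANCH**
>
> **Require:** a task $\theta$ and noise levels $0<\alpha<S$.
>
> 1. Draw $U\sim\mathrm{Unif}(0,1)$ and set $\sigma_j=S\cdot16^{-(j-1+U)}$. Let $J$ be the number of $j\ge1$ with $\sigma_j\ge\alpha$.
> 2. Draw $x_0\sim p$ and set $z_0=\theta$.
> 3. For $j=1,\dots,J$, set
> $$y_j=\phi(x_{j-1})+\sigma_jz_{j-1},\qquad x_j\sim p(\cdot\mid y_j,\sigma_j),\qquad z_j=\frac{y_j-\phi(x_j)}{\sigma_j}.$$
>
> **Output:** $x_J$.

Write $c_0=2/(3\log16)=0.2404\ldots$

**Theorem 1.** For every $p$ and bounded $\phi$, Algorithm 1 with exact calls has the following properties.

(a) It satisfies $\bar\pi=p$ and makes $Q=1+\lceil\log_{16}(S/\alpha)\rceil$ in-distribution calls.

(b) $\mathbb E_\theta\mathrm{KL}(\pi_\theta\|p)\le I_p(\alpha)$.

(c) $V(\pi)\ge c_0\big(\Gamma_\alpha(p)-\Gamma_S(p)\big)$.

**Remark 1 (Relation to BRAID).** With $p=p_{\rm pre}$, round $j$ samples from (1) with KL coefficient $\sigma_j$ and penalty

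$$\hat g_j(x)=\frac{|\phi(x)-\phi(x_{j-1})|^2}{2\sigma_j}+\langle\theta-z_{j-1},\phi(x)\rangle .$$

For general $\phi$, a call is therefore a fine-tuning problem of the kind in Uehara et al. (2024), and we do not claim that it is tractable. For $\phi(x)=x$, it needs no training.

**Remark 2 (One round is not enough).** Let $p$ be uniform on $\prod_{i\le d}\{\pm1/i\}$, with $\phi(x)=x$. Then $\mathrm{OPT}_1(p)=\sqrt{2/\pi}\sum_i1/i$ grows like $\log d$. One round at any level earns $\mathrm{mse}_p(\sigma)/\sigma\le\sum_i\min(i^{-2},\sigma^2)/\sigma\le2$.

### 4.1 Sketch of the Proof of Theorem 1

Each round replaces one decomposition of $y_j$ into design and noise by a conditionally independent one. Hence $(x_j,z_j)$ keeps the law $p\otimes N(0,I_d)$. The updates telescope:

$$\theta=z_J+\sum_{j=1}^J\frac{\phi(x_j)-\phi(x_{j-1})}{\sigma_j}.\tag{2}$$

Take the expected inner product with $\phi(x_J)$. The term $z_J$ contributes nothing. Round $j$ contributes $\mathrm{mse}_p(\sigma_j)/\sigma_j$, apart from interference by later rounds. Because the scales are well separated, interference costs at most a third of the total. Appendix A.3 gives the details.

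## 5 Optimality Guarantee

**Theorem 2 (No amplification).** For every $p$ and bounded $\phi$, Algorithm 1 with exact calls meets the KL budget $R=I_p(\alpha)$, and

$$V(\pi)\ge\frac16\,\mathrm{OPT}_1(p;R)-\frac{D^2}{8S}.$$

For $0<\eta<D$, the choice $\alpha=\eta/d$ and $S=D^2/\eta$ uses at most $1+\lceil\log_{16}(dD^2/\eta^2)\rceil$ calls and gives

$$V(\pi)\ge\frac16\,\mathrm{OPT}_1(p)-\eta .$$

The competitor knows $p$ completely and has unlimited computation. No smoothness or log-concavity of $p$ is required.

A user whose model is rarely wrong may accept some amplification in return for reward. The next theorem covers this trade-off.

**Theorem 3 (Any amplification).** Let $A\ge2$ be an integer and $0<\eta<D$. There is an algorithm that, for every $p$ and with exact calls, is $A$-conservative and satisfies

$$V(\pi)\ge\frac1{210}\,\mathrm{OPT}_A(p)-\eta .$$

It makes $\mathrm{poly}(A,d,D/\eta)$ in-distribution calls, at levels at least $\eta/d$.

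The algorithm mixes two procedures. One runs RANCH on the part of $p$ that is hardest to denoise. The other matches the task, together with simulated tasks, to a pool of samples.

By Lemma 1, both theorems carry over to learned samplers. The probability of any bad set rises by at most $Q\varepsilon$, and the value falls by at most $D\sqrt{dQ\varepsilon}$. A learned run that does not halt counts as returning an arbitrary design.

With learned samplers, some constant loss is unavoidable.

**Theorem 4 (No approximation scheme).** There is $c>0$ such that the following holds for all large $m$, with $d=m+m^3$ and $\phi(x)=x$. There is a family of pairs $(p,\hat p)$ on a finite set of diameter $O(\sqrt m)$ with these properties.

- Each pair has $\mathrm{OPT}_1(p)\ge cm$ and satisfies Assumption 1 at all noise levels with $\varepsilon=e^{-cm}$.
- Every algorithm that knows $\theta$ and the family, and makes at most $e^{cm}$ calls to $\hat p$ at arbitrary inputs, satisfies on some pair

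$$\mathbb E\big[\langle\theta,X\rangle\mathbf 1\{X\in\operatorname{supp}p\}\big]\le(1-c)\,\mathrm{OPT}_1(p).$$

## 6 Offline Design with a Learned Diffusion Model

We now combine finite offline data with a learned sampler. Let $\mathcal X\subset\mathbb R^d$ be bounded and $\phi(x)=x$. Here $p$ is the true law of the pre-training data, and $\mathcal X_{\rm val}$ is an unknown valid set with $p(\mathcal X_{\rm val})=1$.

**Assumption 2 (Reward and data).** The reward is $r=f\,\mathbf 1_{\mathcal X_{\rm val}}$, where $f(x)=\langle w,x\rangle+f'(x)$. Here $w\sim N(0,I_d)$, and $f'$ is any independent centered Gaussian process. The kernel $k$ of $f$ is known, and $k(x,x)\le\kappa$.

The $n$ offline designs are i.i.d. from a law $p_{\rm off}$ on $\mathcal X_{\rm val}$ with $p\le Cp_{\rm off}$, and are independent of $f$. Their labels have independent $N(0,\lambda)$ noise, with $\lambda>0$.

As in Thompson sampling, we draw $\theta$ from the posterior of $w$. We then run Algorithm 1 with $\hat p$.

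**Theorem 5.** Suppose Assumptions 1 and 2 hold. Let $V$ and $Q$ be the value and call count of the exact algorithm in Theorems 1 and 2. The learned output $\hat X$ is invalid with probability at most $Q\varepsilon$, and

$$\mathbb E\,r(\hat X)\ge V-\underbrace{\frac{d(\kappa+\lambda)}2\sqrt{\frac{C}{\lambda n}}}_{\text{offline data}}-\underbrace{2\sqrt{\kappa d\,Q\varepsilon}}_{\text{model error}} .$$

The coverage constant $C$ compares the data with $p$, not with $\pi_\theta$. It equals $1$ when the labeled designs are typical samples. The nonlinear part $f'$ enters only through its variance.

**Corollary 1 (DNA sequences).** Let $\mathcal X$ be the one-hot sequences of length $L$ over four letters. Suppose Assumption 2 holds with $\kappa,\lambda\le BL$, and that $p$ has entropy at least $hL>0$. Take $\alpha=1/(2\sqrt{\log(6/h)})$ and $S=4/(\alpha h)$, so that $Q$ depends only on $h$. Add independent noise to the labels so that $\lambda=BL$.

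Under Assumption 1, the output is invalid with probability at most $Q\varepsilon$, and

$$\mathbb E\,r(\hat X)\ge L\left(\frac{0.03\,h}{\sqrt{\log(6/h)}}-4\sqrt{\frac{BCL}{n}}-4\sqrt{BQ\varepsilon}\right).$$

The best of any $N$ sequences chosen independently of $f$ has expected reward at most $\sqrt{2BL\log N}$.

Fix $h$, $B$ and $C$. Then $O(L)$ labels and a small constant $\varepsilon$ give reward $\Omega(L)$. Screening a pre-training corpus, even with the true reward, needs $e^{\Omega(L)}$ sequences to match this. Taking $N=4^L$ shows that the reward is within a constant factor of the expected global maximum.

## 7 Summary

For Gaussian rewards, a model that is accurate only on typical inputs can still produce valid designs far beyond its data. RANCH does this by reusing the reward as noise across scales. It is within a constant factor of the best method that amplifies no error, and some constant loss is necessary.

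The results have three limits. They average over a correctly specified prior that is independent of the model's errors. The training-free version exploits only the linear component of the reward. The best approximation factor, which lies in $[1/6,1-c]$, remains open. We report no experiments.

## A All Proofs

### A.1 Standard Facts and Proof of Lemma 1

A law with mean $\mu$ has KL divergence at least $|\mu|^2/2$ from $N(0,I)$. Hence, for any random element $W$,

$$\mathbb E\big|\mathbb E[\theta\mid W]\big|^2\le2I(\theta;W).\tag{3}$$

Let $i^p_x(\sigma)=\mathrm{KL}(N(\phi(x),\sigma^2I)\|p_\sigma)$, so that $I_p=\mathbb E_{x\sim p}\,i_x^p$. The pointwise I-MMSE identity (Guo et al., 2005; Verdú, 2010) states that

$$i^p_x(\sigma)=\frac12\int_0^{\sigma^{-2}}\mathbb E\big|\phi(x)-m_{t^{-1/2}}(\phi(x)+t^{-1/2}Z)\big|^2dt.\tag{4}$$

Averaging over $x$ gives $I_p(\sigma)=\int_\sigma^\infty\mathrm{mse}_p(s)s^{-3}ds$. The function $\mathrm{mse}_p$ is nondecreasing and is at most $\min(d\sigma^2,D^2/2)$. These facts and Fubini's theorem give

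$$\Gamma_\alpha=\int_0^\infty I_p(\sigma\vee\alpha)\,d\sigma,\qquad\Gamma_0\le\Gamma_\alpha+d\alpha,\qquad\Gamma_S\le\frac{D^2}{2S}.\tag{5}$$

If $W$ takes values in a finite subset of Euclidean space, then

$$H(W\mid W+\sigma Z)\le\max_a\sum_{b\ne a}e^{-|a-b|^2/8\sigma^2}.\tag{6}$$

To see this, let $\varphi_a$ be the density of $N(a,\sigma^2I)$. Bound the entropy by the cross-entropy of the decoder $\varphi_a/\sum_b\varphi_b$. Then use $\log(1+\sum t_b)\le\sum\sqrt{t_b}$ and $\int\sqrt{\varphi_a\varphi_b}=e^{-|a-b|^2/8\sigma^2}$.

**Proof of Lemma 1.** Give both runs the same task and internal randomness. While they agree, couple each call maximally. The probability of a first disagreement is at most the expected sum of the TV errors over the calls of the exact run. This sum is $\int\nu(d\sigma)\,\mathbb E_{y\sim p_\sigma}\mathrm{TV}\le Q\varepsilon$. ∎

### A.2 Proof of Proposition 1

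(a) We have $I(\theta;X)\le\mathbb E\,\mathrm{KL}(\pi_\theta\|p)\le\log A$. For any fixed design $x'$, $V=\mathbb E\langle\mathbb E[\theta\mid X],\phi(X)-\phi(x')\rangle$. Apply Cauchy–Schwarz and (3).

(b) Put $\beta=1/\alpha$. Gaussian integration by parts gives $V=\beta\,\mathbb E\operatorname{tr}\mathrm{Cov}_{\pi_\theta}(x)\in[0,\beta d]$. Also $V\le\mathbb E\|\theta\|_1\le d$.

Keeping only the uniform component in the normalizing constant gives

$$\pi_\theta(\text{valid})\le\varepsilon^{-1}\prod_{i\le d/2}(1+\tanh\beta\theta_i).$$

A probability is at most its square root, and $\frac12(\sqrt{1+t}+\sqrt{1-t})\le1-t^2/8$. By the symmetry of each $\theta_i$,

$$\Pr(\text{valid})\le\varepsilon^{-1/2}\exp\big(-\tfrac d{16}\,\mathbb E\tanh^2\beta\theta_1\big).$$

Finally, $\tanh^2\beta z\ge\min(\beta,1)^2\tanh^2z$ and $\min(\beta,1)\ge V/d$. ∎

### A.3 Proof of Theorem 1

Condition on $U$. Note that $J\le\lceil\log_{16}(S/\alpha)\rceil$.

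(a) Suppose $(x_{j-1},z_{j-1})\sim p\otimes N(0,I)$, which holds for $j=1$. Then $y_j\sim p_{\sigma_j}$. Given $y_j$, the designs $x_{j-1}$ and $x_j$ are i.i.d. So $(x_j,y_j)$ has the same law as $(x_{j-1},y_j)$. Applying the map $(x,y)\mapsto(x,(y-\phi(x))/\sigma_j)$ shows that $(x_j,z_j)\sim p\otimes N(0,I)$. Induction proves (a).

(b) If $J\ge1$, then $\theta\to y_J\to x_J$ is a Markov chain. Hence $I(\theta;x_J)\le I_p(\sigma_J)\le I_p(\alpha)$. If $J=0$, the information is zero. Since $U$ is independent of $\theta$, the bound also holds without conditioning on $U$. Because $\bar\pi=p$, this information equals $\mathbb E\,\mathrm{KL}(\pi_\theta\|p)$.

(c) Write $u_j=\phi(x_j)$, $\mu_j=m_{\sigma_j}(y_j)$ and $a_j=\mathrm{mse}_p(\sigma_j)/\sigma_j$. The proof of (a) gives $\mathbb E\langle z_J,u_J\rangle=0$ and

$$\mathbb E|u_{j-1}-\mu_j|^2=\mathbb E|u_j-\mu_j|^2=\mathbb E\langle u_j-\mu_j,u_j\rangle=\sigma_ja_j.$$

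The output is a function of $y_j$ and fresh randomness. So $u_{j-1}$ and $u_J$ are independent given $y_j$, and $\mathbb E\langle u_{j-1},u_J\rangle=\mathbb E\langle\mu_j,u_J\rangle$. By (2),

$$\mathbb E\langle\theta,u_J\rangle=\sum_j\frac{\mathbb E\langle u_j-\mu_j,u_J\rangle}{\sigma_j}=\sum_ja_j+\sum_{j<l}\frac{\mathbb E\langle u_j-\mu_j,u_l-u_{l-1}\rangle}{\sigma_j}.$$

Given everything before the draw of $x_l$, the mean of $u_l$ is $\mu_l$. We may therefore replace $u_l$ by $\mu_l$ in the $(j,l)$ term. By Cauchy–Schwarz, that term has absolute value at most

$$\frac{\sqrt{\sigma_ja_j\,\sigma_la_l}}{\sigma_j}=4^{-(l-j)}\sqrt{a_ja_l}.$$

For each lag $s$ we have $\sum_j\sqrt{a_ja_{j+s}}\le\sum_ja_j$. Since $\sum_{s\ge1}4^{-s}=1/3$, it follows that

$$\mathbb E\langle\theta,u_J\rangle\ge\frac23\sum_ja_j.$$

It remains to average over $U$. A change of variables gives

$$\mathbb E_U\sum_ja_j=\frac1{\log16}\int_\alpha^S\frac{\mathrm{mse}_p(\sigma)}{\sigma^2}\,d\sigma.\qquad∎$$

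### A.4 Proof of Theorem 2

We need an upper bound on the optimum. It adapts the chaining of posterior means in arXiv:2612.31552 and the use of (3) in Liu and Zadik (2026). We include a proof to fix the constant.

**Lemma 2.** $\mathrm{OPT}_1(p;I_p(\alpha))\le\sqrt2\,\Gamma_\alpha(p)$ for $\alpha>0$, and $\mathrm{OPT}_1(p)\le\sqrt2\,\Gamma_0(p)$.

*Proof.* Take any coupling of $\theta$ and $X\sim p$, with value $V$. Realize $Y_s=\phi(X)+W_{s^2}$ with an independent Brownian motion $W$.

The processes $T_s=\mathbb E[\theta\mid Y_s]$ and $M_s=\mathbb E[\phi(X)\mid Y_s]$ are reverse martingales for the filtration generated by $(Y_{s'})_{s'\ge s}$. Put $\tau(s)=\mathbb E|T_s|^2$. By (3) and data processing,

$$\tau(s)\le2I_p(s),\qquad\tau(0)\le\min\{d,\,2I(\theta;X)\}.$$

Also $\mathbb E\langle T_0,M_0\rangle=V$, and $\mathbb E\langle T_s,M_s\rangle\to0$ as $s\to\infty$.

Fix $\rho>1$. Let $s_{-1}=0$ and $s_i=\alpha\rho^i$ for $i\ge0$. Orthogonality of martingale increments and Cauchy–Schwarz give

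$$V^2\le\sum_{i\ge0}\frac{\mathrm{mse}_p(s_i)-\mathrm{mse}_p(s_{i-1})}{s_i}\cdot\sum_{i\ge0}s_i\big(\tau(s_{i-1})-\tau(s_i)\big).$$

Writing $1/s_i=\int_{s_i}^\infty\sigma^{-2}d\sigma$ shows that the first sum is at most $\Gamma_\alpha$. Summation by parts bounds the second by $\alpha\tau(0)+2\sum_{i\ge0}(s_{i+1}-s_i)I_p(s_i)$. Letting $\rho\downarrow1$ yields

$$V^2\le\Gamma_\alpha\Big(\alpha\tau(0)+2\int_\alpha^\infty I_p(\sigma)\,d\sigma\Big).$$

If $I(\theta;X)\le I_p(\alpha)$, the bracket is at most $2\Gamma_\alpha$ by (5). Without this constraint, use $\tau(0)\le d$ and let $\alpha\downarrow0$. ∎

Theorem 2 now follows from Theorem 1, Lemma 2 and (5), because $c_0/\sqrt2>1/6$ and $c_0<1/4$. ∎

### A.5 Proof of Theorem 3

Put $\alpha=\eta/d$, $S=D^2/\eta$ and $N=2A$. We construct two $A$-conservative generators, with values $V_1,V_2\ge0$.

**Step 1: a score for each design.** Define

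$$s(x)=\int_0^\infty\big(i^p_x(\sigma\vee\alpha)-\log A\big)_+d\sigma .$$

By (4), $i_x^p(\sigma)\le D^2/2\sigma^2$. So the integrand vanishes for $\sigma>D$.

To estimate $s(x)$, draw $t\sim\mathrm{Unif}(0,\alpha^{-2})$ and a Gaussian $Z$. Make two calls at $(\phi(x)+t^{-1/2}Z,\,t^{-1/2})$, obtaining $x'$ and $x''$. By (4), for every $\sigma\ge\alpha$, the quantity

$$\frac{\mathbf 1\{t\le\sigma^{-2}\}}{2\alpha^2}\big\langle\phi(x)-\phi(x'),\,\phi(x)-\phi(x'')\big\rangle$$

is an unbiased estimate of $i^p_x(\sigma)$. Its absolute value is at most $D^2/2\alpha^2$.

Average $M$ copies, substitute the result in the definition of $s$, and integrate over $[0,D]$. This gives $\hat s(x)$ with $\mathbb E|\hat s(x)-s(x)|\le D^3/(2\alpha^2\sqrt M)$. A polynomial $M$ makes this at most $\eta/A$.

**Step 2: the first generator.** Draw $A$ designs from $p$, and let $q^*$ be the law of the one with the largest $\hat s$. Break ties uniformly. Then $q^*=Aa\,p\le Ap$, where $a(x)$ is the probability that $x$ wins against $A-1$ fresh draws.

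To answer a call for $q^*$, propose $x\sim p(\cdot\mid y,\sigma)$ repeatedly until a proposal wins a fresh contest. The first generator is Algorithm 1 for $q^*$.

The acceptance probability at $y$ is $q^*_\sigma(y)/(Ap_\sigma(y))$, and $y\sim q^*_\sigma$ by Theorem 1(a). So in each round the expected counting measure of proposal calls is $Ap_\sigma$, and that of the proposed designs is $Ap$. Competitors are fresh draws from $p$. Hence the scoring calls are also in distribution, and the expected total number of calls is polynomial.

Since $q^*_\sigma\le Ap_\sigma$, we have $i_x^{q^*}\ge(i_x^p-\log A)_+$. Thus $\Gamma_\alpha(q^*)\ge\mathbb E_{q^*}s$ by (5).

Now let $q\le Ap$ be any law. Applying $1-(1-u)^A\ge(1-1/e)\min(1,Au)$ to the tail probabilities of $s$ gives

$$\mathbb E_{q^*}s\ge\mathbb E\max_{i\le A}s(x_i)-2\eta\ge(1-1/e)\,\mathbb E_qs-2\eta .$$

Theorem 1(c) gives $\Gamma_\alpha(q^*)\le V_1/c_0+\eta/2$. Therefore

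$$\mathbb E_qs\le6.6\,V_1+4\eta.\tag{7}$$

**Step 3: the second generator.** Add $N-1$ independent simulated tasks to the real one, and shuffle them. Draw $AN$ designs from $p$. Assign distinct designs to the $N$ tasks so as to maximize total reward, and output the design assigned to the real task.

By symmetry, the probability of landing in a set $\mathcal B$ is $1/N$ times the expected number of assigned designs in $\mathcal B$. This is at most $Ap(\mathcal B)$.

Fix $q\le Ap$. For the analysis, mark each design $x$ with probability $A^{-1}(dq/dp)(x)$. The number of marks is binomial with integer mean $N$, so it is at least $N$ with probability at least $1/2$. On this event the first $N$ marked designs are i.i.d. from $q$. Let $\hat q$ be their empirical law. Center their feature vectors $u_1,\dots,u_N$, which changes no expected value.

Take any coupling of a task with a uniform index in $\{1,\dots,N\}$, and let $W$ be its value. Process the tasks in order. Each proposes an index through this coupling. If the index is taken, the task receives a uniformly random free index.

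Before task $i$, the taken set is uniform and independent of that task and its proposal. A collision at index $l$ has probability $(i-1)/N$, and the replacement then has mean feature $-u_l/(N-1)$. So task $i$ earns $W(1-\frac{i-1}{N-1})$ in expectation. The average over $i$ is $W/2$.

The optimal assignment does at least as well. It also has nonnegative expected value for every pool. Applying Theorem 1(c) to $\hat q$, with noise levels tending to $0$ and $\infty$, we obtain

$$V_2\ge\tfrac14\,\mathbb E\,\mathrm{OPT}_1(\hat q)\ge\tfrac{c_0}4\,\mathbb E\,\Gamma_0(\hat q).\tag{8}$$

**Step 4: comparison with the optimum.** Let $q_0\le Ap$ and put $q=(q_0+p)/2$. Then $p/2\le q\le Ap$. Mixing with an independent draw from $p$ shows that $\mathrm{OPT}_1(q_0)\le2\,\mathrm{OPT}_1(q)$.

Since $i^q_x\le i^p_x+\log2$, we have $i_x^q\le\min(i^q_x,\log N)+(i_x^p-\log A)_+$. Hence

$$\Gamma_\alpha(q)\le\mathbb E_qs+\int_0^\infty\mathbb E_q\min\big(i^q_x(\sigma),\log N\big)\,d\sigma.\tag{9}$$

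Put $\ell^q_x(\sigma)=-\log\mathbb E_{x'\sim q}\,e^{-|\phi(x)-\phi(x')|^2/2\sigma^2}$. We use two bounds of Haussler and Opper (1997), valid for every $q$:

$$i_x^q(\sigma)\le\ell_x^q(\sigma),\qquad\mathbb E_q\,\ell^q_x(\sigma)\le I_q(\sigma/2).$$

The first follows by minimizing the Jensen bound $i_x^q\le\mathbb E_{x'\sim\rho}|\phi(x)-\phi(x')|^2/2\sigma^2+\mathrm{KL}(\rho\|q)$ over $\rho$. For the second, apply the variational lower bound on mutual information with a decoder proportional to $q$ times the square root of the likelihood. Then use Jensen's inequality in the observation.

Apply the second bound to $\hat q$, and use Jensen's inequality over the other $N-1$ sample points. This gives

$$\mathbb E\,I_{\hat q}(\sigma/2)\ge\mathbb E_qF(\ell_x^q(\sigma)),\qquad F(t)=-\log\Big(\tfrac1N+(1-\tfrac1N)e^{-t}\Big).$$

The function $F$ is concave and increasing, with $F(0)=0$. Since $N\ge4$, we have $F(\log N)\ge\log(N/2)\ge\frac12\log N$. Thus $F(t)\ge\frac12\min(t,\log N)$, and the integral in (9) is at most $4\,\mathbb E\,\Gamma_0(\hat q)$.

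Combining Lemma 2 with (5) and (7)–(9) gives

$$\mathrm{OPT}_1(q_0)\le2\sqrt2\Big(6.6\,V_1+\frac{16}{c_0}V_2+5\eta\Big)\le21V_1+189V_2+15\eta .$$

The supremum of the left side over $q_0$ is $\mathrm{OPT}_A(p)$. Run the first generator with probability $1/10$ and the second otherwise. ∎

### A.6 Proof of Theorem 4

Fix a small constant $\tau>0$, and set $\delta=\tau^2$ and $\sigma_*^2=1/(2\log(2e/\delta))$. Take $\tau$ small enough that $\sigma_*>200\tau$ and the binary entropy of $\delta$, in bits, is below $\tau$. Let $\ell=\lfloor\tau m\rfloor$.

**Construction.** Take a uniform $\ell\times m$ parity-check matrix over $\mathbb F_2$. By a union bound, its code has distance above $\delta m$ with probability $1-o(1)$. Any fixed $2\ell$ columns have rank $\ell$ except with probability at most $2^{-\ell}$.

We can therefore fix a code $\mathcal C\subset\{\pm1\}^m$ of distance above $\delta m$ for which a $1-o(1)$ fraction of the sets of $2\ell$ columns have rank $\ell$.

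Let $\rho=\sigma_*\sqrt m/2$. For each $v\in\mathcal C$, independently draw a *block* of $2^m$ i.i.d. uniform vectors $u_{v,j}\in\{\pm\rho m^{-3/2}\}^{m^3}$. Let $p$ be uniform on the points $(v,u_{v,j})$.

Given $y=(y',y'')$, the sampler $\hat p$ draws $v$ from its posterior given $y'$ alone. It then draws $u$ from its posterior given $v$ and $y''$.

**Accuracy.** The expected KL divergence of the true posterior from $\hat p$ is

$$I(v;y''\mid y')\le\min\{H(v\mid y'),\,I(v;y'')\}.$$

For $\sigma\le\sigma_*$, (6) and the bound $\binom mw\le(em/w)^w$ give

$$H(v\mid y')\le\sum_{w>\delta m}\binom mw\Big(\frac\delta{2e}\Big)^w\le2^{1-\delta m}.$$

For $\sigma\ge\sigma_*$, data processing reduces the bound on $I(v;y'')$ to the case $\sigma=\sigma_*$. Let $\mu$ be the law of a noisy uniform vector from the cube above. Then $I(v;y'')\le\mathbb E_v\,\chi^2(\mathrm{Law}(y''\mid v)\|\mu)$.

Each coordinate has signal-to-noise ratio $s=1/(4m^2)$. Its likelihood ratio against $\mu$ is $1\pm\tanh\xi$, where $\mathbb E\xi^2=s+s^2\le2s$. Averaging over the blocks therefore gives

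$$\mathbb E\,I(v;y'')\le2^{-m}(1+2s)^{m^3}\le2^{-m}e^{m/2}.$$

Call the blocks *good* if $I(v;y'')\le e^{-m/10}$ at $\sigma_*$, and all pairs of the vectors $u_{v,j}$ have inner product at most $1$ in absolute value. Markov's inequality, and Hoeffding's inequality over at most $16^m$ pairs, show that this has probability $1-o(1)$. The family consists of the good instances. By Pinsker's inequality they satisfy Assumption 1 with $\varepsilon=e^{-\Omega(m)}$.

**The optimum.** Write $\theta=(\theta',\theta'')$. Kantorovich duality gives

$$\mathrm{OPT}_1(p)=\inf_g\Big\{\mathbb E\max_{x\in\operatorname{supp}p}\big(\langle\theta,x\rangle-g(x)\big)+\mathbb E_pg\Big\}.$$

We use the following bound of Chatterjee (2005). If two Gaussian vectors of length $N$ have equal means, and their increment variances differ by at most $\gamma$, then their expected maxima differ by at most $\sqrt{2\gamma\log N}$.

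Hence replacing the $u_{v,j}$ by exactly orthogonal vectors of norm $\rho$ changes $\mathrm{OPT}_1$ by $O(\sqrt m)$. In the orthogonal model, code translations and permutations within blocks act transitively by isometries. So the maximizer of the reward is uniform, and the optimum equals

$$\mathbb E\max_{v,j}\big(\langle\theta',v\rangle+\rho\,G_{v,j}\big),$$

where the $G_{v,j}$ are i.i.d. standard normal.

Consider the $2\ell$ coordinates with the smallest $|\theta'_i|$. With probability $1-o(1)$, they all satisfy $|\theta_i'|\le5\tau$, and their columns have rank $\ell$. Then $2^\ell$ codewords agree with $\operatorname{sign}\theta'$ on all other coordinates. Each has $\langle\theta',v\rangle\ge\|\theta'\|_1-20\tau^2m$. Maximizing over their $2^{m+\ell}$ variables $G_{v,j}$ gives

$$\mathrm{OPT}_1(p)\ge\mathbb E\|\theta'\|_1-20\tau^2m+\sigma_*m\sqrt{(1+\tau)(\log2)/2}-o(m).\tag{10}$$

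**Algorithms.** A call selects $v$ without looking at the blocks and then reads one block. Reveal that whole block, and also the block indexed by the final output. After $Q\le2^{\tau m/2}$ calls, at most $Q+1$ blocks have been revealed. They can be generated in advance, independently of $\theta$, and assigned in order of first access.

The valid reward is at most the nonnegative variable $\|\theta'\|_1+\max_u\langle\theta'',u\rangle_+$, where $u$ ranges over the revealed vectors. The sub-Gaussian maximal inequality bounds its mean by

$$\mathbb E\|\theta'\|_1+\sigma_*m\sqrt{(1+\tau/2)(\log2)/2}+o(m).\tag{11}$$

Conditioning on good blocks raises this mean by a factor of at most $1+o(1)$. So the bound (11) holds for some member of the family.

The gap between (10) and (11) is at least $(\sigma_*\tau/10-20\tau^2)m-o(m)=\Omega(m)$. Finally, $\mathrm{OPT}_1(p)=O(m)$, because $p$ has at most $4^m$ atoms, each of norm $O(\sqrt m)$. ∎

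### A.7 Proofs of Theorem 5 and Corollary 1

**Theorem 5.** Condition on the offline designs, and stack them as the rows of $\mathbf X$. The posterior draw $\theta$ has marginal law $N(0,I_d)$ and is jointly Gaussian with $f$. Thus

$$\mathbb E[f(x)\mid\theta]=\langle\theta,b(x)\rangle,\qquad b(x)=\mathbf X^\top(\mathbf K+\lambda I)^{-1}\mathbf k(x),\qquad|b(x)|^2\le\kappa .$$

Let $X$ be the exact output, coupled with $\hat X$ by Lemma 1. Both depend on $f$ only through $\theta$. Since $X\sim p$ is almost surely valid, $\hat X$ is invalid with probability at most $Q\varepsilon$. By Cauchy–Schwarz,

$$|\mathbb E\,r(\hat X)-\mathbb E\,r(X)|\le2\sqrt\kappa\;\mathbb E\big[|\theta|\mathbf 1\{\hat X\ne X\}\big]\le2\sqrt{\kappa dQ\varepsilon},$$

$$\mathbb E\,r(X)=V-\mathbb E\langle\theta,X-b(X)\rangle\ge V-\sqrt{dC\,\mathbb E_{x\sim p_{\rm off}}|x-b(x)|^2}.$$

Now append $x\sim p_{\rm off}$ to the designs, obtaining $\mathbf X_+$ and $\mathbf K_+$. Let $G=(\mathbf K_++\lambda I)^{-1}$. By block inversion, the last row of $G\mathbf X_+$ is $G_{n+1,n+1}(x-b(x))^\top$, and $G_{n+1,n+1}\ge1/(\kappa+\lambda)$.

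Since $\mathbf X_+\mathbf X_+^\top\preceq\mathbf K_+$, we have

$$\|G\mathbf X_+\|_F^2\le d\,\|G\mathbf K_+G\|_{\rm op}\le\frac d{4\lambda}.$$

The $n+1$ designs are exchangeable, so

$$\mathbb E|x-b(x)|^2\le\frac{d(\kappa+\lambda)^2}{4\lambda(n+1)}.$$

Jensen's inequality over the designs completes the proof. ∎

**Corollary 1.** Applying (6) at each site gives $H(X\mid Y_\alpha)\le3Le^{-1/(4\alpha^2)}=hL/2$. So $I_p(\alpha)\ge hL/2$, and $\Gamma_\alpha\ge\alpha hL/2$ by (5).

Also $\mathrm{mse}_p\le L$, so $\Gamma_S\le L/S=\alpha hL/4$. Theorem 1(c) gives $V\ge0.06\,\alpha hL$. Now apply Theorem 5 with $d=4L$ and $\kappa=\lambda=BL$. The bound for $N$ sequences is the Gaussian maximal inequality. ∎

## B Assumption 1 from Denoising Error

For one-hot sequences, Assumption 1 follows from the usual mean-square condition. The argument is standard; see Reeves and Pfister (2025).

Let $\xi_t=tX+W_t$ with $W$ a Brownian motion, so that $\xi_t/t$ is an observation at noise level $t^{-1/2}$. Fix $T\ge\alpha^{-2}$. Suppose a network $\hat m_t$ satisfies

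$$\mathbb E\big|\hat m_t(\xi_t)-\mathbb E[X\mid\xi_t]\big|^2\le\varepsilon_{\rm sc}^2\qquad\text{for }0\le t\le T.$$

To answer a call at $(y,\sigma)$, start at time $\sigma^{-2}$ with $\xi=\sigma^{-2}y$. Take equal steps $\xi\leftarrow\xi+\Delta'\hat m_t(\xi)+\sqrt{\Delta'}Z$ up to time $T$, with $\Delta'\le\Delta$ and fresh noise. Then round each site to its largest coordinate. This sampler satisfies Assumption 1 with

$$\varepsilon=\tfrac12\sqrt{T\varepsilon_{\rm sc}^2+L\Delta}+3Le^{-T/4}.$$

*Proof.* Put $v(t)=\mathrm{mse}_p(t^{-1/2})\le L$. The process $\xi_t$ is Markov. The expected KL divergence of its true step from the learned step is

$$\tfrac{\Delta'}2\,\mathbb E|X-\hat m_t(\xi_t)|^2-I(X;\xi_{t+\Delta'}\mid\xi_t)\le\tfrac{\Delta'}2\big(\varepsilon_{\rm sc}^2+v(t)-v(t+\Delta')\big),$$

by the I-MMSE identity. These terms sum to at most $\frac12(T\varepsilon_{\rm sc}^2+L\Delta)$. Pinsker's inequality gives the first term of $\varepsilon$. Rounding the true $\xi_T$ fails to recover $X$ with probability at most $3Le^{-T/4}$, which gives the second. ∎
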